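# SHARP THRESHOLDS FOR SCALARIZATION AND ARCWISE CONVEXITY IN LINEARLY PERTURBED VECTOR OPTIMIZATION PROBLEMS VIA IMPROVEMENT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalarization and stability results for Benson weakly efficient solutions are known under several generalized convexity conditions. We determine how far these conditions reach beyond convexity when a continuous problem with $m$ objectives on a compact subset of $\mathbb R^n$ is subject to all linear perturbations. Let $\gamma$ be the least dimension of a nonconvex set of minimizers of a linearly perturbed, strictly positive weighted sum. For problems on a convex body, and convex improvement sets inside the ordering cone and bounded away from zero, linear scalarization is exact for all perturbations and tolerances if and only if $\gamma\ge m$. Natural arcwise connected cone-quasiconvexity of all perturbations requires $\gamma\ge m+1$, and this bound is sufficient for semialgebraic data on a subset of a sphere. Hence the two properties force cone-convexity when $m>n$ and $m\ge n$, respectively, and both thresholds are sharp. For quadratic objectives on a ball, $\gamma$ is an eigenvalue multiplicity. Finally, for every $n\ge2$ and every $m$, we give a nonconvex problem whose approximate solution mappings are continuous under all linear perturbations.

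**Keywords.** Arcwise connected convexity; Benson weakly efficient solution; Hidden convexity; Improvement set; Linear perturbation; Scalarization method.

**2020 Mathematics Subject Classification.** 90C29, 90C31, 52A20.

## 1. INTRODUCTION

Improvement sets were introduced by Chicco et al. [1] and developed by Gutiérrez et al. [2] to treat exact and approximate efficiency together. Zhao and Yang [3] used them to extend Benson proper efficiency. Anh, Duoc and Thuy [4] then studied Benson weakly efficient solutions of nonconvex problems. Under a subconvexlikeness condition, they represented the solution set as a union of approximate solution sets of weighted sums. They deduced continuity of the solution mapping when every perturbed objective also has an arcwise convexity property in the spirit of Avriel and Zang [5]. The replacement of segments by arcs is singled out in [4, Remark 4.1] as the advantage of this approach.

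Since these hypotheses are imposed at every parameter, one may ask how much nonconvexity they allow in the standard family $f+L$, where $L$ runs over all linear mappings. For quasiconvexity along segments, the answer is none. Crouzeix [6] showed that a real function is convex if all its linear perturbations are quasiconvex, and Kuroiwa et al. [7] extended this to vector-valued mappings. For arcs and for convexlikeness, the answer turns out to depend on the number of objectives.

Let us briefly review the related work on hidden convexity. Beck [8, 9], Jeyakumar and Li [10], and Wang and Kılınç-Karzan [11] obtained convex images or exact relaxations of quadratic problems from repeated blocks or large common eigenspaces. Gutkin et al. [12] proved convexity of joint numerical ranges under a constant multiplicity assumption. Chandrasekaran et al. [13] derived convex reformulations from a continuous selection of optimizers of the Lagrangian. Recently, Huy et al. [14] gave further sufficient conditions for quadratic systems, and Hoang and Nguyen [15] characterized convexity of the upper image of three quadratic forms. We are not aware of an earlier necessary and sufficient condition, in terms of weighted sums, that covers arbitrary continuous objectives and all their linear perturbations.

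In this paper, we give such a condition by means of one integer $\gamma(f)$. In Section 3, we prove that all mappings $f+L$ are cone-convexlike exactly when $\gamma(f)\ge m$. For convex bodies and a standard class of improvement sets, we show that the scalarization formula itself fails below this bound, so no weaker hypothesis can replace it. In Section 4, we prove that the arcwise hypothesis of [4] for all $f+L$ requires $\gamma(f)\ge m+1$, with a converse for semialgebraic data on subsets of a sphere. In Section 5, we compute the index for quadratic problems on a ball and construct examples in which continuity survives past each threshold.

Our dimension count for faces is the classical one of Dubins [16] and Pataki [17]. The link between convex projections and low-dimensional faces was studied by Barov et al. [18]. The additional step here is to detect these faces from weighted sums alone, for which we use a theorem of Asplund [19].

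## 2. PRELIMINARIES

Throughout, $A\subset\mathbb R^n$ is nonempty and compact, $f:A\to\mathbb R^m$ is continuous, and $K\subset\mathbb R^m$ is a pointed closed convex cone with a fixed point $k_0\in\operatorname{int}K$. Norms are Euclidean, and the dimension of a set is that of its affine hull. A convex body is a compact convex set with nonempty interior. With $K^*$ the positive polar cone, put
$$K^\#:=\operatorname{int}K^*,\qquad \Lambda:=\{\ell\in K^*:\ell(k_0)=1\}.$$
The set $\Lambda$ is compact and convex, of dimension $m-1$. Each $\ell\in K^\#$ satisfies $\ell(y)\ge c\|y\|$ on $K$ for some $c>0$.

Let $\mathcal L$ be the space of linear mappings from $\mathbb R^n$ to $\mathbb R^m$. For $L\in\mathcal L$, we consider
$$(\mathrm{VOP}_L)\qquad \min\ f_L(x):=f(x)+Lx\quad\text{subject to}\quad x\in A.$$

A nonempty set $E\subset\mathbb R^m$ is an *improvement set* if $0\notin E$ and $E+K=E$.

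**Definition 2.1.** [4] A point $x\in A$ is a *Benson weakly efficient solution* for $g:A\to\mathbb R^m$, written $x\in\mathrm{WBEff}(g,E)$, if
$$\mathrm{cl}\,\mathrm{cone}(g(A)-g(x)+E)\cap(-\operatorname{int}K)=\emptyset .$$

Because $-\operatorname{int}K$ is open and invariant under positive scaling, this means that $g(x)-g(z)\notin E+\operatorname{int}K$ for all $z\in A$. For $\ell\in\Lambda$, set
$$S_\ell(g,E):=\Big\{x\in A:\ell(g(x))\le\min_A\ell\circ g+\inf_E\ell\Big\}.$$
The *scalarization formula* of [4, Theorem 3.1] is
$$\mathrm{WBEff}(g,E)=\bigcup_{\ell\in\Lambda}S_\ell(g,E).\tag{2.1}$$
The inclusion $\supset$ always holds.

**Definition 2.2.** [4, 5] A mapping $g:A\to\mathbb R^m$ is

(a) *$K$-convexlike* if $g(A)+K$ is convex;

(b) *arcwise connected $K$-convex* if any $x_1,x_2\in A$ are joined by a continuous $\Gamma:[0,1]\to A$ with $g(\Gamma(t))\in(1-t)g(x_1)+tg(x_2)-K$ for all $t$;

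(c) *naturally arcwise connected $K$-quasiconvex* if any $x_1,x_2\in A$ are joined by a continuous $\Gamma:[0,1]\to A$ such that, for each $t$, some $s\in[0,1]$ satisfies $g(\Gamma(t))\in(1-s)g(x_1)+sg(x_2)-K$.

Clearly, (b) implies (c). In [4], condition (c) is printed with $s\in\,]0,1[$, which at $t=0$ would force $g$ to be constant. Our results also apply if $s\in\,]0,1[$ is required only for $t\in\,]0,1[$, since that condition lies between (b) and (c).

For $\ell\in K^\#$ and $p\in\mathbb R^n$, let $M(\ell,p)$ be the set of minimizers of $\ell\circ f+\langle p,\cdot\rangle$ on $A$.

**Definition 2.3.** The *nonconvexity index* of $f$ is
$$\gamma(f):=\min\{\dim M(\ell,p):\ \ell\in K^\#,\ p\in\mathbb R^n,\ M(\ell,p)\text{ is not convex}\},$$
where $\min\emptyset=\infty$.

Thus $\gamma(f)\in\{1,\dots,n,\infty\}$, and $\gamma(f_L)=\gamma(f)$ for all $L\in\mathcal L$. By scaling, one may take $\ell\in\Lambda\cap K^\#$ in the definition.

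**Lemma 2.1.** *One has $\gamma(f)=\infty$ if and only if $A$ is convex and $f$ is $K$-convex.*

*Proof.* Sufficiency is clear. Suppose that $\gamma(f)=\infty$. Fix $\ell\in K^\#$, and let $h$ be the convex envelope of $\ell\circ f$ on $\operatorname{conv}A$. At a relative interior point $x$ of $\operatorname{conv}A$, the function $h$ has a subgradient $-p$. Then $x\in\operatorname{conv}M(\ell,p)=M(\ell,p)$, so $x\in A$ and $\ell(f(x))=h(x)$. Since $A$ is closed and $f$ is continuous, both $A$ and $\ell\circ f$ are convex. The density of $K^\#$ in $K^*$ gives the $K$-convexity of $f$. □

We next recall three known results.

**Lemma 2.2.** [19] *Let $C\subset\mathbb R^N$ be a convex body and $j<N$. Every point of a face of $C$ of dimension at most $j$ is a limit of points lying in exposed faces of dimension at most $j$.*

**Lemma 2.3.** (John's theorem; see [20]) *Every convex body in a Euclidean space $V$ has an invertible affine image $P$ with the following properties. It contains the unit ball, and there are finitely many unit vectors $v_i$ and numbers $c_i>0$ such that*
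$$\max_{p\in P}\langle p,v_i\rangle=1,\qquad \sum c_iv_i=0,\qquad \sum c_i\,v_i\otimes v_i=I_V .$$

**Lemma 2.4.** [21, Chapters 3, 6 and 9]

(a) *A connected semialgebraic set is arcwise connected.*

(b) *A semialgebraic family of nonempty sets $Z_t\subset\mathbb R^n$, $t\in[0,1]$, has a selection that is continuous outside a finite set.*

(c) *For such a family, there are $0=t_0<\dots<t_N=1$ such that its graph over each $]t_i,t_{i+1}[$ is homeomorphic to the product of this interval and one fiber, by a homeomorphism preserving $t$.*

Finally, we need enlargements of $K$. Fix $\ell_0\in\Lambda\cap K^\#$ and, for $0\le\delta<1$, put
$$\Lambda_\delta:=(1-\delta)\Lambda+\delta\ell_0,\qquad K_\delta:=\{y:\ell(y)\ge0\ \ \forall\ell\in\Lambda_\delta\}.$$
These cones are pointed, closed and convex, and they decrease to $K_0=K$ as $\delta\downarrow0$.

**Lemma 2.5.** *Let $D\subset\mathbb R^m$ be compact and convex, $0<\delta<1$, and $y\in D+K_\delta$. There is $y^*\in D\cap(y-K_\delta)$ such that $D\cap(y^*-K_\delta)=\{y^*\}$. Moreover, $y^*$ minimizes some $\ell\in K^\#$ on $D$.*

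*Proof.* Let $y^*$ minimize, on $D\cap(y-K_\delta)$, a linear functional that is positive on $K_\delta\setminus\{0\}$. This gives the first assertion. Separating $D$ from $y^*-\operatorname{int}K_\delta$ gives the second, with $\ell\in\Lambda_\delta\subset K^\#$. □

## 3. SCALARIZATION OF LINEARLY PERTURBED PROBLEMS VIA IMPROVEMENT SETS

Let $G\subset\mathbb R^n\times\mathbb R^m$ be the graph of $f$, let $C:=\operatorname{conv}G$, and let $\pi(x,y):=x$. Denote by $C(\ell,p)$ the face of $C$ on which $\langle p,x\rangle+\ell(y)$ is minimal. Then
$$C(\ell,p)=\operatorname{conv}(G\cap C(\ell,p)),\qquad \pi(G\cap C(\ell,p))=M(\ell,p).\tag{3.1}$$
We call a nonempty face of $C$ a *lower face* if it is contained in some $C(\ell,p)$ with $\ell\in K^\#$.

The index concerns only sets in the decision space. The following lemma shows that it also controls the faces of $C$.

**Lemma 3.1.** *Every lower face of dimension less than $\gamma(f)$ is contained in $G$.*

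*Proof.* We use induction on the dimension $j$ of the face $\Phi$. Extreme points of $C$ belong to $G$, which settles $j=0$. Let $1\le j<\gamma(f)$.

Suppose first that $\Phi=C(\ell,p)$ with $\ell\in K^\#$. The relative boundary of $\Phi$ is a union of lower faces of smaller dimension, so it lies in $G$. It follows that $\pi$ is injective on $\Phi$. Otherwise, a line through a relative interior point, with direction of the form $(0,y)$, would meet the relative boundary in two distinct points of $G$ with the same first component.

The set $M(\ell,p)$ has dimension at most $j<\gamma(f)$, and so it is convex. By (3.1), $\pi(\Phi)=\pi(G\cap\Phi)$. Injectivity now yields $\Phi\subset G$.

Next, let $\Phi\subset C(\ell,p)$ be any face of dimension $j$, with $\ell\in K^\#$. Regard $\xi:=(p,\ell)$ as a functional on $\mathbb R^{n+m}$. Let $N$ be the cone generated by a closed ball centered at $\xi$ and contained in $\mathbb R^n\times K^\#$, and put $T:=N^*$. Then $T$ has nonempty interior, and $\xi(t)\ge c\|t\|$ on $T$ for some $c>0$. Fix $b>\max_C\xi$ and consider the convex body
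$$C':=(C+T)\cap\{\xi\le b\}\supset C.$$
The minimizers of $\xi$ on $C'$ form the set $C(\ell,p)$. Hence $\Phi$ is a proper face of $C'$.

Let $w\in\Phi$. By Lemma 2.2, $w=\lim w_i$, where $w_i$ belongs to a face $\Phi_i$ of $C'$ of dimension at most $j$, consisting of the minimizers of some $\xi_i\neq0$. For large $i$ we have $\xi(w_i)<b$. Then $w_i$ is a local, hence global, minimizer of $\xi_i$ on $C+T$. Consequently $\xi_i\in T^*=N$, and so $\xi_i=(p_i,\ell_i)$ with $\ell_i\in K^\#$.

Write $w_i=c_i+t_i$ with $c_i\in C$ and $t_i\in T$. Then $c_i\in C(\ell_i,p_i)\subset\Phi_i$. The first part of the proof and the induction hypothesis give $c_i\in G$. Finally,
$$c\|t_i\|\le\xi(t_i)\le\xi(w_i)-\min_C\xi\to0 .$$
Thus $w=\lim c_i\in G$. □

**Lemma 3.2.** *Suppose that $y$ minimizes some $\ell\in K^\#$ on $\operatorname{conv}f(A)$, and put $\Sigma:=\{x:(x,y)\in C\}$. Every face of $\Sigma$ of dimension $r\le\gamma(f)-m$ is contained in $f^{-1}(y)$.*

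*Proof.* Let $x$ belong to such a face $\Psi$, and let $\Phi$ be the face of $C$ having $(x,y)$ in its relative interior. Then $\Phi\subset C(\ell,0)$. Hence the projection $(v,w)\mapsto w$ maps the direction space of $\Phi$ into $\ker\ell$, which has dimension $m-1$.

If $(v,0)$ lies in this direction space, then $x\pm sv\in\Sigma$ for small $s$, and therefore $x\pm sv\in\Psi$. So the kernel of the projection has dimension at most $r$. Thus $\dim\Phi\le r+m-1<\gamma(f)$, and Lemma 3.1 gives $f(x)=y$. □

We can now characterize convexlikeness under linear perturbations. The set $A$ need not be convex here.

**Theorem 3.1.** *The mapping $f_L$ is $K$-convexlike for every $L\in\mathcal L$ if and only if $\gamma(f)\ge m$.*

*Proof.* Let $\gamma(f)\ge m$. By invariance of the index, it suffices to treat $L=0$. Take $y\in D:=\operatorname{conv}f(A)$, and let $y_\delta$ be the point given by Lemma 2.5. The corresponding set $\Sigma$ has an extreme point, so $y_\delta\in f(A)$ by Lemma 3.2. A cluster point $\bar y\in f(A)$ of $y_\delta$ as $\delta\downarrow0$ satisfies $y-\bar y\in\bigcap_{\delta>0} K_\delta=K$. Hence $f(A)+K=D+K$ is convex.

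Conversely, assume that every $f_L$ is $K$-convexlike. Let $M:=M(\ell,p)$ have dimension at most $m-1$, where $\ell\in\Lambda\cap K^\#$. Choose a linear mapping $L_0:\mathbb R^n\to\ker\ell$ that is injective on $\operatorname{aff}M$, and put
$$g_R:=f+\langle p,\cdot\rangle k_0+RL_0,\qquad R>0.\tag{3.2}$$
The minimizers of $\ell$ on the convex set $g_R(A)+K$ form the set $g_R(M)$, which is therefore convex. As $R\to\infty$, the sets $R^{-1}g_R(M)$ converge to $L_0(M)$ in the Hausdorff metric. Thus $L_0(M)$ is convex, and so is $M$. □

For a single problem, formula (2.1) is weaker than convexlikeness. For instance, it holds when $K=\mathbb R^2_+$, $E=\varepsilon k_0+K$ and $g(A)=\{(0,1),(1,0)\}$. Our main result shows that this difference disappears for the family $(\mathrm{VOP}_L)$ on a convex body.

**Theorem 3.2.** *Assume that*

(i) *$A$ is a convex body;*

(ii) *$E$ is a convex improvement set with $E\subset K$ and $0\notin\operatorname{cl}E$.*

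*If $\gamma(f)\ge m$, then (2.1) holds for $(f_L,\varepsilon E)$ for all $L\in\mathcal L$ and $\varepsilon>0$. If $\gamma(f)<m$, then, for every sufficiently small $\varepsilon>0$, it fails for $(f_L,\varepsilon E)$ with some $L\in\mathcal L$.*

*Proof.* Let $\gamma(f)\ge m$ and $x\in\mathrm{WBEff}(f_L,\varepsilon E)$. By Theorem 3.1, the set $f_L(A)+K+\varepsilon E-f_L(x)$ is convex. It misses $-\operatorname{int}K$, so some $\ell\in\Lambda$ is nonnegative on it. Hence $x\in S_\ell(f_L,\varepsilon E)$.

Now let $\gamma(f)<m$. We proceed in three steps.

*Step 1.* We construct a linear perturbation $g$ of $f$, a functional $\ell\in\Lambda\cap K^\#$, a linear mapping $L_0:\mathbb R^n\to\ker\ell$, and a point $(\hat x,\hat y)$ in the convex hull of the graph of $g$, with $\hat x\in\operatorname{int}A$. They will have the following property: a minimizer $\bar x$ of $\ell\circ g$ on $A\cap(\hat x+\ker L_0)$ satisfies
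$$\ell'(g(\bar x)-\hat y)>0\quad\text{for all }\ell'\in\Lambda\text{ with }\ell'\circ L_0=0.\tag{3.3}$$

Case 1: $m-1\le n$. Choose a nonconvex set $M=M(\ell,p)$ of dimension at most $m-1$, and put $g:=f+\langle p,\cdot\rangle k_0$ and $\alpha:=\min_A\ell\circ g$. Take $L_0$ onto $\ker\ell$ and injective on $\operatorname{aff}M$. Then $\ell'=\ell$ is the only functional occurring in (3.3).

Choose a convex combination $x_0=\sum\lambda_iz_i\notin M$ of points $z_i\in M$. The compact set $A\cap(x_0+\ker L_0)$ misses $M$, so the minimum $\alpha'$ of $\ell\circ g$ on it exceeds $\alpha$. Fix $a\in\operatorname{int}A$ and set
$$x_s:=(1-s)x_0+sa,\qquad y_s:=\sum\lambda_i\,g((1-s)z_i+sa).$$
As $s\downarrow0$, we have $\ell(y_s)\to\alpha$. By compactness, the minima of $\ell\circ g$ on $A\cap(x_s+\ker L_0)$ have lower limit at least $\alpha'$. Thus $(\hat x,\hat y):=(x_s,y_s)$ works for small $s>0$.

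Case 2: $m-1>n$. Put $g:=f$. By Lemma 2.1, $f$ is not $K$-convex. By continuity, there is $(\hat x,\hat y)\in C$ with $\hat x\in\operatorname{int}A$ and $v:=\hat y-f(\hat x)\notin K$. Choose $\ell\in\Lambda\cap K^\#$ with $\ell(v)<0$, and an injective $L_0:\mathbb R^n\to\ker\ell$ whose range contains $v-\ell(v)k_0$. Then $\bar x=\hat x$, and every $\ell'$ in (3.3) satisfies $\ell'(v)=\ell(v)<0$, as required.

*Step 2.* Put $g_R:=g+RL_0$. We show that, for each $\varepsilon>0$, one has $\bar x\in\mathrm{WBEff}(g_R,\varepsilon E)$ for all large $R$. Otherwise, along a sequence $R\to\infty$, there are $z_R\in A$ with
$$e_R:=g(\bar x)-g(z_R)+RL_0(\bar x-z_R)\in\varepsilon E\subset K .$$
The numbers $\ell(e_R)=\ell(g(\bar x)-g(z_R))$ are bounded. As $\ell\in K^\#$, the vectors $e_R$ are bounded, and so $L_0(\bar x-z_R)\to0$. A cluster point $z$ of $z_R$ then lies in $A\cap(\hat x+\ker L_0)$ and satisfies
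$$\ell(g(\bar x)-g(z))\ge\varepsilon\inf_E\ell>0 .$$
This contradicts the choice of $\bar x$.

*Step 3.* Let $\Delta_R(\ell'):=\ell'(g_R(\bar x))-\min_A\ell'\circ g_R$. We claim that there is $\eta>0$ such that $\Delta_R\ge\eta$ on $\Lambda$ for all large $R$.

If not, there are $R\to\infty$ and $\ell_R\to\ell'$ in $\Lambda$ with $\Delta_R(\ell_R)\to0$. Dividing by $R$, we see that $\bar x$ minimizes $\ell'\circ L_0$ on $A$. Since $L_0\bar x=L_0\hat x$ and $\hat x\in\operatorname{int}A$, it follows that $\ell'\circ L_0=0$. On the other hand, $\hat y+RL_0\hat x\in\operatorname{conv}g_R(A)$. Therefore
$$\Delta_R(\ell_R)\ge\ell_R(g(\bar x)-\hat y)\to\ell'(g(\bar x)-\hat y)>0$$
by (3.3). This contradiction proves the claim.

Fix $e_0\in E$, and let $\varepsilon\max_{\ell'\in\Lambda}\ell'(e_0)<\eta$. For large $R$, the point $\bar x$ belongs to no set $S_{\ell'}(g_R,\varepsilon E)$. By Step 2, formula (2.1) fails. □

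Together with Lemma 2.1, this gives the following result.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2, let $m>n$. Then (2.1) holds for all pairs $(f_L,\varepsilon E)$ if and only if $f$ is $K$-convex.*

**Remark 3.1.** In [4, Theorem 3.1], formula (2.1) is stated for nearly $E$-subconvexlike mappings, that is, when $\mathrm{cl}\,\mathrm{cone}(f(A)+E)$ is convex. This hypothesis has to be imposed on $f-f(x)$ at each solution $x$, which is how the proof there uses it. Indeed, adding a suitable constant to $f$ makes the cone equal to $\mathbb R^m$ and changes neither side of (2.1).

Read in this way, and for convex $E$, the hypothesis follows from $K$-convexlikeness and implies (2.1). In the setting of Theorem 3.2, it therefore holds for all $(f_L,\varepsilon E)$ exactly when $\gamma(f)\ge m$.

## 4. ARCWISE CONNECTED CONVEXITY OF LINEARLY PERTURBED PROBLEMS

We turn to the arcwise hypotheses of [4, Theorems 4.3 and 4.4, Corollary 4.1]. They require one more dimension than scalarization does.

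**Theorem 4.1.** *If $f_L$ is naturally arcwise connected $K$-quasiconvex for every $L\in\mathcal L$, then $\gamma(f)\ge m+1$. If, in addition, $m\ge n$, then $A$ is convex and $f$ is $K$-convex.*

*Proof.* Let $M:=M(\ell,p)$ have dimension at most $m$, where $\ell\in\Lambda\cap K^\#$, and let $a\neq b$ belong to $M$. Since $\dim\ker\ell=m-1$, there is a linear mapping $L_0:\mathbb R^n\to\ker\ell$ whose kernel meets the direction space of $M$ exactly in $\mathbb R(b-a)$.

Define $g_R$ by (3.2), and let $\Gamma_R$ be an arc from $a$ to $b$ as in Definition 2.2(c). For each $t$, there are $s\in[0,1]$ and $k\in K$ such that
$$g_R(\Gamma_R(t))=(1-s)g_R(a)+sg_R(b)-k .$$
Applying $\ell$ gives $\Gamma_R(t)\in M$ and $k=0$. Since $L_0a=L_0b$, the vectors $RL_0(\Gamma_R(t)-a)$ are bounded uniformly in $R$ and $t$. Hence $\Gamma_R$ stays within distance $O(1/R)$ of the line through $a$ and $b$.

For $c\in[a,b]$, the arc meets the hyperplane through $c$ orthogonal to $b-a$. Thus $\operatorname{dist}(c,M)=O(1/R)$, and letting $R\to\infty$ gives $c\in M$. So $M$ is convex, which proves $\gamma(f)\ge m+1$. The last assertion follows from Lemma 2.1. □

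For the converse, we treat the distance to a given point as an additional objective.

**Lemma 4.1.** *Let $A$ lie in the unit sphere, and let $\gamma(f)\ge m+1$. For all $x,z\in A$ and $t\in[0,1]$, there is $x_t\in A$ such that*
$$f(x_t)\in(1-t)f(x)+tf(z)-K,\qquad\|x_t-x\|^2\le4t .$$

*Proof.* The mapping $(f,0):A\to\mathbb R^{m+1}$, with the cone $K\times\mathbb R_+$, has index $\gamma(f)$. By Theorem 3.1, its linear perturbation $(f,-\langle x,\cdot\rangle)$ is $(K\times\mathbb R_+)$-convexlike. This gives $x_t$ satisfying the first relation and $\langle x,x_t\rangle\ge(1-t)+t\langle x,z\rangle\ge1-2t$. Hence $\|x_t-x\|^2=2-2\langle x,x_t\rangle\le4t$. □

**Theorem 4.2.** *Assume that*

(i) *$A$ is contained in the unit sphere;*

(ii) *$A$, $f$ and $K$ are semialgebraic.*

*Then the following statements are equivalent:*

(a) *$\gamma(f)\ge m+1$;*

(b) *every $f_L$ is arcwise connected $K$-convex;*

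(c) *every $f_L$ is naturally arcwise connected $K$-quasiconvex.*

*Proof.* By Theorem 4.1, only the implication from (a) to (b) remains, and we may take $L=0$. For $0\le\delta<1$, put
$$Z_\delta(y):=\{x\in A:f(x)\in y-K_\delta\}.$$
If $x\in Z_\delta(y)$ and $z\in Z_\delta(y')$, then the point $x_t$ of Lemma 4.1 lies in $Z_\delta((1-t)y+ty')$. Thus $Z_\delta$ has nonempty values and is lower semicontinuous along every segment with endpoints in $f(A)+K_\delta$.

*Step 1.* Fix $0<\delta<1$ and $y\in f(A)+K$. Let $y^*$ be given by Lemma 2.5 for $D=\operatorname{conv}f(A)$. We show that $Z:=Z_\delta(y^*)=f^{-1}(y^*)$ is nonempty and connected.

By Lemma 3.2, all faces of dimension $0$ or $1$ of $\Sigma:=\{x:(x,y^*)\in C\}$ lie in $Z$. Hence $Z\ne\emptyset$ and $\Sigma=\operatorname{conv}Z$. Moreover, $\Sigma$ has no face of dimension $1$, because a sphere contains no segment.

Suppose that $Z$ splits into two disjoint nonempty compact sets. Choose a closest pair $a,b$, with one point in each set, and let $c:=(a+b)/2$. A point $z\in Z\setminus\{a,b\}$ with $\|z-c\|\le\|a-b\|/2$ would satisfy
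$$\|z-a\|^2+\|z-b\|^2\le\|a-b\|^2 .$$
Its distances to $a$ and $b$ would both be less than $\|a-b\|$, which is impossible. So $a$ and $b$ are the only points of $Z$ nearest to $c$. By (i), they are the only maximizers of $\langle c,\cdot\rangle$ on $Z$. Then $[a,b]$ is a face of $\Sigma$, a contradiction.

*Step 2.* We show that $Z_0(y)$ is arcwise connected. For $y_t:=(1-t)y+ty^*$, we have $Z_\delta(y_t)\subset Z_\delta(y)$. Let $U$ be a nonempty, relatively open and closed subset of $Z_\delta(y)$. The set
$$\{t\in[0,1]:Z_\delta(y_t)\cap U\ne\emptyset\}$$
contains $0$. It is closed by compactness and open by lower semicontinuity, so it contains $1$. Hence every such $U$ meets the connected set $Z$, and therefore contains it. It follows that $Z_\delta(y)$ is connected.

The set $Z_0(y)=\bigcap_{\delta>0}Z_\delta(y)$ is a nested intersection of compact connected sets, so it is connected. Lemma 2.4(a) now applies.

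*Step 3.* Given $x_1,x_2\in A$, put $F_t:=Z_0((1-t)f(x_1)+tf(x_2))$. Take the partition $(t_i)$ of Lemma 2.4(c), and choose $w_i\in F_{t_i}$ with $w_0=x_1$ and $w_N=x_2$.

Apply Lemma 2.4(b) to the sets of points of $F_t$ nearest to $w_i$. The resulting selection $\zeta_i$ satisfies $\zeta_i(t_i)=w_i$, and it is continuous at $t_i$ by lower semicontinuity. Having finitely many discontinuities, it is continuous on a neighborhood of $t_i$.

Choose $t_i<t'<t''<t_{i+1}$ so that $\zeta_i$ is continuous on $[t_i,t']$ and $\zeta_{i+1}$ is continuous on $[t'',t_{i+1}]$. Over $[t',t'']$, the family is a product with an arcwise connected fiber. Thus $\zeta_i(t')$ and $\zeta_{i+1}(t'')$ are joined by a continuous selection. Putting these pieces together gives an arc $\Gamma$ from $x_1$ to $x_2$ with $\Gamma(t)\in F_t$ for all $t$. □

The next example shows that assumption (i) cannot be dropped.

**Example 4.1.** Let $A$ be the unit ball, $n\ge m+1$, and $f(x)=(\|x\|^2-2\|x\|^4)k_0$. The set $M(\ell,p)$ is the unit sphere if $p=0$ and a singleton otherwise, so $\gamma(f)=n$. However, the origin is a strict local minimizer of $\|x\|^2-2\|x\|^4$ that is not global. No arc from the origin to the sphere satisfies Definition 2.2(c).

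## 5. CONTINUITY OF SOLUTION MAPPINGS FOR PROBLEMS ON THE BALL

In this section, $A$ is the closed unit ball $\mathbb B$. As in [4, Theorem 4.4], the improvement set is a translate of $K$, and we write
$$W_\varepsilon(L):=\mathrm{WBEff}(f_L,\varepsilon k_0+K),\qquad\varepsilon>0.$$
In terms of the usual merit function
$$u_L(x):=\max_{z\in \mathbb B}\ \min_{\ell\in\Lambda}\ \ell(f_L(x)-f_L(z)),$$
we have $W_\varepsilon(L)=\{x\in\mathbb B:u_L(x)\le\varepsilon\}$. Continuity of $W_\varepsilon$ means upper and lower semicontinuity.

**Lemma 5.1.** *If no point $x$ with $u_L(x)>0$ is a local minimizer of $u_L$ on $\mathbb B$, then $W_\varepsilon$ is continuous at $L$ for every $\varepsilon>0$.*

*Proof.* The function $(L,x)\mapsto u_L(x)$ is continuous. So $W_\varepsilon$ has a closed graph, and it is upper semicontinuous because $\mathbb B$ is compact. By assumption, each point of $W_\varepsilon(L)$ is a limit of points where $u_L<\varepsilon$. Each of these belongs to $W_\varepsilon(L')$ for all $L'$ near $L$, which gives lower semicontinuity. □

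We first consider quadratic objectives
$$f(x)=(\langle Q_1x,x\rangle,\dots,\langle Q_mx,x\rangle)\tag{5.1}$$
with symmetric matrices $Q_i$. Put $Q_\ell:=\sum\ell_iQ_i$. Let $\mu$ be the smallest multiplicity of the least eigenvalue of $Q_\ell$, taken over those $\ell\in K^\#$ for which this eigenvalue is negative. Set $\mu=\infty$ if there is no such $\ell$.

**Theorem 5.1.** *Let $f$ be given by (5.1) on $\mathbb B$. Then $\gamma(f)=\mu$, and the following statements hold.*

(a) *Formula (2.1) holds for all pairs $(f_L,\varepsilon k_0+K)$ if and only if every $f_L$ is $K$-convexlike, if and only if $\mu\ge m$.*

(b) *If $K$ is semialgebraic, then every $f_L$ is arcwise connected $K$-convex if and only if $\mu\ge m+1$. The same criterion holds for natural arcwise connected $K$-quasiconvexity.*

(c) *If $\mu\ge m\ge2$, then $W_\varepsilon$ is continuous on $\mathcal L$ for every $\varepsilon>0$.*

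(d) *If $\mu<m$ and $f(x)=q(x)k_0$ for a quadratic form $q$, then, for every sufficiently small $\varepsilon>0$, the mapping $W_\varepsilon$ fails to be lower semicontinuous at some point of $\mathcal L$.*

*Proof.* We use the optimality conditions for the trust region problem [22]. If $x$ minimizes $\varphi(z):=\langle Qz,z\rangle+\langle p,z\rangle$ on $\mathbb B$, there is $\nu\ge0$ such that $Q+\nu I\succeq0$, $2(Q+\nu I)x=-p$ and $\nu(1-\|x\|)=0$. Consequently,
$$\varphi(z)-\varphi(x)=\langle(Q+\nu I)(z-x),z-x\rangle+\nu(1-\|z\|^2).$$

If $Q\succeq0$, the set of minimizers is convex. Otherwise $\nu>0$, and this set is the intersection of the unit sphere with $x+\ker(Q+\nu I)$. It is either a singleton or a sphere whose affine hull has dimension equal to the multiplicity of the least eigenvalue of $Q$. The latter occurs for $p=0$. This proves $\gamma(f)=\mu$, and (a) follows from Theorems 3.1 and 3.2.

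For (b) and (c), let $\tilde A$ be the unit sphere of $\mathbb R^n\times\mathbb R^{m+1}$ and put $\tilde f(x,x'):=f(x)$. The first projection maps $\tilde A$ onto $\mathbb B$. On a sphere, the description of minimizers as a singleton or a sphere holds for every $Q$, since we may subtract a large multiple of the identity. The least eigenvalue of $Q_\ell\oplus0$ has multiplicity at least $\min\{\mu,m+1\}$. Hence
$$\gamma(\tilde f)\ge\min\{\mu,m+1\}.\tag{5.2}$$

(b) Necessity follows from Theorem 4.1. For sufficiency, apply Theorem 4.2 to $\tilde f$ and project the arcs onto $\mathbb B$.

(c) Let $u_L(x)>0$. For $\ell\in\Lambda$, put $\Delta_\ell:=\ell\circ f_L-\min_{\mathbb B}\ell\circ f_L$, so that $u_L\le\Delta_\ell$. By (a) with $\varepsilon=u_L(x)$, there is $\ell\in\Lambda$ with $\Delta_\ell(x)=u_L(x)$. Let $z$ minimize $\ell\circ f_L$.

By (5.2), for each $\ell'\in K^\#$, the lift of the scalar function $\ell'\circ f_L$ to $\tilde A$ has index at least $2$. Apply Lemma 4.1 to it, with one objective and with lifts of $x$ and $z$. Letting $\ell'\to\ell$ and using compactness, we obtain $x_t\in\mathbb B$ such that $\|x_t-x\|^2\le4t$ and
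$$u_L(x_t)\le\Delta_\ell(x_t)\le(1-t)u_L(x).$$
Thus $x$ is not a local minimizer, and Lemma 5.1 applies.

(d) Let $\lambda<0$ be the least eigenvalue of $q$, let $V$ be its eigenspace, and let $\Pi$ be the orthogonal projection onto $V$. Let $\beta$ be the minimum of $0$ and the other eigenvalues, and put $a:=\beta-\lambda>0$. For $v\in V\cap\mathbb B$,
$$\min\{q(x):x\in\mathbb B,\ \Pi x=v\}=\beta-a\|v\|^2.\tag{5.3}$$

We have $\dim V=\mu\le\dim\Lambda$, and every affine mapping on $\Lambda$ extends to a linear one. So there is $L\in\mathcal L$ such that $P:=L^{\mathsf T}\Lambda$ is a convex body in $V$ positioned as in Lemma 2.3. Its support function $\sigma$ satisfies $\sigma(v)\ge\|v\|$ on $V$ and $\sigma(v_i)=1$. The identities in that lemma give $c\in\,]0,1]$ with $\max_i\langle v,v_i\rangle\ge c\|v\|$ on $V$. For $0<r<a$,
$$u_{rL}(x)=\max_{z\in\mathbb B}\,[\,q(x)-q(z)-r\sigma(\Pi z-\Pi x)\,].$$
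Choose $\bar x\in\mathbb B$ with $\Pi\bar x=0$ and $q(\bar x)=\beta$. By (5.3),
$$u_{rL}(\bar x)=\max_{v\in V\cap\mathbb B}\,[\,a\|v\|^2-r\sigma(v)\,]=a-r.\tag{5.4}$$

Now let $x\in\mathbb B$ and $v:=\Pi x$, with $\|v\|<1$. Choose $i$ with $\langle v,v_i\rangle\ge c\|v\|$, and $\tau>0$ such that $z:=v+\tau v_i$ has norm one. From $\langle z,v_i\rangle\le1$ we get $\tau\le1-c\|v\|$. Testing with this $z$ gives
$$u_{rL}(x)\ge a-r+\|v\|\,(rc-a\|v\|).\tag{5.5}$$

For $0<\varepsilon<a$, put $r_0:=a-\varepsilon$ and $U:=\{x:\|\Pi x\|<r_0c/(2a)\}$. By (5.4), $\bar x\in W_\varepsilon(r_0L)\cap U$. By (5.5), $W_\varepsilon(rL)\cap U=\emptyset$ whenever $r_0/2<r<r_0$. Hence $W_\varepsilon$ is not lower semicontinuous at $r_0L$. □

The following example shows that the dimension bounds of Corollary 3.1 and Theorem 4.1 are sharp. Convex images of isotropic quadratic mappings of this kind were studied in [9].

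**Example 5.1.** Let $m\ge2$, $K=\mathbb R^m_+$, and $f(x)=-\|x\|^2k_0$ on $\mathbb B$. This mapping is not $K$-convex, and $\mu=n$. By Theorem 5.1, all $f_L$ are arcwise connected $K$-convex exactly when $m\le n-1$. Formula (2.1) holds for all $L$ and $\varepsilon$ exactly when $m\le n$, and the same is true of the continuity of all $W_\varepsilon$. In particular, for $m=n$, the conclusion of [4, Theorem 4.4] holds on $\mathcal L$ although its arcwise hypothesis fails.

Theorem 5.1 does not need the repeated blocks used in [8].

**Example 5.2.** There are nine symmetric $16\times16$ matrices with $Q_iQ_j+Q_jQ_i=2\delta_{ij}I$; see [23]. Take the first $m\ge2$ of them in (5.1), with $K=\mathbb R^m_+$. Since $Q_\ell^2=\|\ell\|^2I$ and $Q_\ell$ has trace zero, we have $\mu=8$.

For $m\le7$, every $f_L$ is arcwise connected $K$-convex. For $m=8$, this fails, but scalarization is exact and every $W_\varepsilon$ is continuous. For $m=9$, scalarization fails for some $L$ and $\varepsilon$. The first eight matrices generate the full matrix algebra, so they admit no common block decomposition.

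Finally, we show that, for $n\ge2$, continuity alone does not force convexity, however many objectives there are.

**Theorem 5.2.** *Let $n\ge2$, let $m$ be arbitrary, and let $f(x)=-\|x\|k_0$ on $\mathbb B$. Then $\gamma(f)=n$, and $W_\varepsilon$ is continuous on $\mathcal L$ for every $\varepsilon>0$.*

*Proof.* The set $M(\ell,p)$ is the unit sphere if $p=0$ and a singleton otherwise. Thus $\gamma(f)=n$. Fix $L$, put $P:=L^{\mathsf T}\Lambda$, and let $\sigma$ be the support function of $P$. Then
$$u(x):=u_L(x)=\max_{z\in\mathbb B}\,[\,\|z\|-\|x\|-\sigma(z-x)\,].$$
Let $u(x)>0$. By Lemma 5.1, it suffices to show that $x$ is not a local minimizer of $u$.

Case 1: $\sigma(d)\le0$ for some $d\ne0$. Moving $z$ in the direction $d$ until it reaches the sphere does not increase $\sigma(z-x')$. Together with the minimax theorem, this gives, for all $x'\in\mathbb B$,
$$u(x')=1-\|x'\|-\min_{z\in\mathbb B}\sigma(z-x')=\min_{p\in P}\varphi_p(x'),$$
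where $\varphi_p(x'):=1-\|x'\|+\langle p,x'\rangle+\|p\|$. Choose $p\in P$ with $\varphi_p(x)=u(x)$.

If $\|x\|<1$, then $\varphi_p(x+w)+\varphi_p(x-w)<2\varphi_p(x)$ for every small nonzero $w\perp x$. If $\|x\|=1$, then $\langle p,x\rangle>-\|p\|$, and $\varphi_p$ decreases strictly along a shortest great circle arc from $x$ to $-p/\|p\|$. Both arguments use $n\ge2$. Since $u\le\varphi_p$ with equality at $x$, the point $x$ is not a local minimizer of $u$.

Case 2: $\sigma(d)>0$ for all $d\ne0$. Then $\|x\|<1$. Moreover,
$$u(x)\ge\min\{\|z\|,1\}-\|x\|-\sigma(z-x)\qquad\forall z\in\mathbb R^n,\tag{5.6}$$
because a point $z\notin\mathbb B$ may be replaced by the point where $[x,z]$ meets the sphere.

Write $x=\|x\|e$ with $\|e\|=1$, and let $x':=x+se$, where $0<s<1-\|x\|$. We claim that $u(x')<u(x)$. We may assume that $u(x')>0$. Let $z'\in\mathbb B$ attain this value, so that $\|z'\|>\|x'\|$.

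If $z'$ is not a positive multiple of $e$, then $z:=z'-se$ satisfies $\min\{\|z\|,1\}>\|z'\|-s$. Since $z-x=z'-x'$, inequality (5.6) gives $u(x)>u(x')$. If $z'=\|z'\|e$, then
$$0<u(x')=(\|z'\|-\|x'\|)(1-\sigma(e))<(\|z'\|-\|x\|)(1-\sigma(e))\le u(x).$$
This proves the claim and the theorem. □

**Remark 5.1.** For $m>n\ge2$, the problem in Theorem 5.2 satisfies the conclusion of [4, Theorem 4.4] on all of $\mathcal L$. Yet, by Theorem 3.2, the formula on which that theorem's proof rests fails at some $L$ for every small tolerance. The thresholds of Sections 3 and 4 are therefore limits of the scalarization method and of its hypotheses, and stability can hold beyond them. Our necessity proofs in those sections use perturbations of large norm, and we make no corresponding claim when $L$ is confined to a small neighborhood of zero.
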